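# Linear independence is almost free in off-policy evaluation of rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance analysis of weight shrinkage for combinatorial actions assumes that the logging policy is supported on a basis of the action set. We determine what this assumption costs for rankings of $\ell$ out of $m$ items, which span a space of dimension $d=\ell(m-1)+1$. With unrestricted logging, the optimal worst-case second moment of the importance weights is $d$. On a basis, barycentric spanners guarantee only $d^2$, and the basis used in earlier experiments gives at least a constant times $\ell d$. We construct bases that achieve $(1+O(\ell^{-c}))\,d$ for an absolute constant $c>0$, uniformly in $m$. We also show that a relative excess of order $\ell^{-2}$ is unavoidable for large $m$.

## 1. Introduction

Search engines and recommender systems display ranked lists, or *slates*, and often receive one reward for the whole list. When the expected reward is additive over positions, a new policy can be evaluated from logged data with the pseudo-inverse estimator (Swaminathan et al., 2017).

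Su et al. (2020) showed how to shrink the weights of this estimator. Their variance analysis requires the logged slates in each context to be linearly independent. To evaluate every target policy, the logging policy must therefore use exactly $d$ of the exponentially many slates. Such a support is easy to find, but its statistical cost has, to our knowledge, not been examined.

Our question is: *How much variance must be added in order to log on a basis?*

For general action sets the loss can be a factor of $d$, and the obvious bases of rankings also lose unbounded factors. We show that a well-chosen basis loses almost nothing.

- We construct, for all $\ell$ and $m$, a logging policy on a basis whose worst-case second moment is within a factor $1+O(\ell^{-c})$ of the optimum over all logging policies.
- For any fixed accuracy, the same construction makes the error in the variance proxy of Su et al. $O(\ell^2/n)$. Their general bound is $O(d^2/n)$.
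- We prove that the worst relative excess over $m$ is $\ell^{-\Theta(1)}$. We also give lower bounds for local bases, random bases and subsets of the classical optimal design.

**Comparison with related work.** The optimum $d$ over all logging policies is due to Kiefer and Wolfowitz (1960), and uniform logging attains it for rankings (Swaminathan et al., 2017). General methods for reducing the support need more than $d$ actions. Volumetric spanners achieve a constant factor with $12d$ actions (Hazan and Karnin, 2016), and spectral sparsification achieves $1+\epsilon$ with $O(d/\epsilon^2)$ actions (Batson et al., 2012). With exactly $d$ actions, barycentric spanners lose a factor of at most $d$ (Awerbuch and Kleinberg, 2008).

In experimental design, a policy on a basis is called a *saturated design*. Optimal designs for full rankings of a prime-power number of items are known with $m(m-1)$ points (Yang et al., 2021), which is $m-2$ too many.

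The closest results concern the hypercube. Dong and Rudelson (2024) found well-conditioned sign matrices of every order, and Alexeev, Jasper and Mixon (2025) made the condition number tend to one. We borrow from the latter the idea of randomly rounding a structured fractional object. The difficulty with slates is that they are sparse, nonnegative and cannot repeat an item. Our algebraic starting points come from Golomb (1984), Paley (1933), and Plackett and Burman (1946).

## 2. Setup

A slate places distinct items $a_1,\dots,a_\ell\in[m]$ in $\ell$ slots. We identify it with its indicator matrix $\mathbf a\in\{0,1\}^{\ell\times m}$. We assume $\ell<m$; full rankings correspond to $\ell=m-1$. Slates span the matrices with equal row sums, a space of dimension $d=\ell(m-1)+1$.

We observe $n$ triples $(x_i,\mathbf a_i,r_i)$ logged by a policy $\mu$ and wish to estimate the value of a target policy $\pi$. Rewards and their predictions $\hat\eta$ lie in $[0,1]$, and both the expected reward and $\hat\eta$ are linear in $\mathbf a$. The doubly robust pseudo-inverse estimator (DR-PI) is
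$$
\frac1n\sum_{i=1}^n \Big(\mathbb E_\pi[\hat\eta\mid x_i]+w(x_i,\mathbf a_i)\big(r_i-\hat\eta(x_i,\mathbf a_i)\big)\Big).
$$
We design $\mu$ separately in each context, so we drop $x$ from the notation. The weight is $w(\mathbf a)=\mathbf q_\pi^\top\Gamma_\mu^\dagger\mathbf a$, where $\mathbf q_\pi=\mathbb E_\pi[\mathbf a]$ and $\Gamma_\mu=\mathbb E_\mu[\mathbf a\mathbf a^\top]$.

We measure a logging policy by
$$
G(\mu):=\max_\pi\mathbb E_\mu[w^2]=\max_{\mathbf a}\mathbf a^\top\Gamma_\mu^\dagger\mathbf a,
$$
with $G(\mu)=\infty$ if its support does not span. The mean squared error of DR-PI is at most $(G(\mu)+1)/n$. It equals $G(\mu)/(4n)$ for the worst target when rewards are fair coins and $\hat\eta\equiv\frac12$. Averaging over $\mathbf a\sim\mu$ shows that $G(\mu)\ge d$.

A *basis policy* is supported on $d$ linearly independent slates. Writing $\mathbf q_\pi=\sum_{\mathbf b}v_{\mathbf b}\mathbf b$ in that basis gives $w(\mathbf b)=v_{\mathbf b}/\mu(\mathbf b)$, so
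$$
\mathbb E_\mu[w^2]=\operatorname{cost}(\mathbf v,\mu):=\sum_{\mathbf b}v_{\mathbf b}^2/\mu(\mathbf b).
$$
Let $\Lambda(\mu):=\max_\pi\|\mathbf v\|_1$. By convexity, deterministic targets attain both $G$ and $\Lambda$. Proposition 2 of Su et al. (2020) shows that, for a basis policy and shrunk weights $\hat w=cw$ with $c(x,\mathbf a)\in[0,1]$, the variance is within $\Lambda(\mu)^2/n$ of the proxy $\frac1n\mathbb E_\mu[\hat w^2(r-\hat\eta)^2]$.

The Cauchy–Schwarz inequality gives $G\ge\Lambda^2$. For the action set $\{\mathbf e_1,\dots,\mathbf e_d,\mathbf 1\}$, every basis has $\Lambda=d$, so no bound better than $d^2$ holds for all action sets.

Let $G^\star(\ell,m)$ be the infimum of $G$ over basis policies for rankings. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 3. Our Approach: Bases with a Flat Spectrum

**Theorem 1.** *There is an absolute constant $A$ such that, for all $\epsilon\in(0,\frac12]$ and $m>\ell\ge\epsilon^{-A}$, some basis policy satisfies*
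$$
G(\mu)\le(1+\epsilon)\,d\qquad\text{and}\qquad\Lambda(\mu)\le\epsilon^{-A}\ell .
$$

We identify most slot–item pairs with elements of an abelian group $H$, and log all translates of a single pattern $f\subseteq H$. This produces exactly one slate per coordinate. Write $\hat f(\omega)=\sum_{h\in f}\omega(h)$ for a character $\omega$. If $\hat f$ never vanishes, every function $Y$ on $H$ is a unique combination of translates of $f$. Its coefficients satisfy
$$
\|\mathbf v\|_2^2=\frac1{|H|}\sum_\omega\frac{|\hat Y(\omega)|^2}{|\hat f(\omega)|^2}.\tag{1}
$$
We therefore need $|\hat f|^2$ to be at least nearly $|f|$ at every frequency on which a slate can concentrate.

### 3.1. Full Rankings of a Prime Number of Items

Let $p$ be a large prime, $U=\mathbb F_p^\times$ and $u=p-1$. Index slots and items by $\mathbb F_p$. The graph of $x\mapsto1-x$ on $U\times U$ has a flat spectrum apart from three families of characters. Two families measure row and column sums, which are almost constant for a permutation. We repair the third by turning about $\sqrt p$ points into fixed points.

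**Lemma 1.** *For every sufficiently large prime $p$, there is a permutation $\phi$ of $\mathbb F_p$ that exchanges $0$ and $1$ and whose graph $f=\{(x,\phi(x)):x\ne0,1\}$ satisfies*
$$
|\hat f(\chi,\psi)|\ge\sqrt p-p^{1/3}
$$
*for all nontrivial characters $\chi,\psi$ of $U$.*

The proof is in Appendix A. For $\alpha,\beta\in U$, let $\phi_{\alpha\beta}(x)=\beta\phi(x/\alpha)$. Let $\phi'$ fix $0$ and $1$ and agree with $\phi$ elsewhere. This gives $(p-1)^2+1$ permutations, exactly the dimension of the span.

**Proposition 1.** *Let $Y$ be a real $p\times p$ matrix with all row and column sums equal to one, and put $Y'=Y-Y_{00}(\phi'-\phi)$. Then $Y'=\sum v_{\alpha\beta}\phi_{\alpha\beta}$ with*
$$
u^2\|\mathbf v\|_2^2\le(1+Cp^{-1/6})\,p\,\|Y'\|_F^2 .
$$

*Proof.* Since $Y'_{00}=0$, the restriction of $Y'$ to $U\times U$ has total $p-2=|f|$. Expand this restriction in translates of $f$. The coefficients sum to one, so the row and column sums force agreement on row $0$ and column $0$ as well.

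Now apply (1) and Parseval's identity to $u^2\|\mathbf v\|_2^2$. Characters with $\chi,\psi\neq1$ contribute at most $(1+Cp^{-1/6})\,p\sum_{x,y\in U}Y_{xy}'^2$. For $\chi\ne1$,
$$
\hat f(\chi,1)=-1,\qquad \hat Y'(\chi,1)=-\sum_{x\in U}\chi(x)Y'_{x0}.
$$
These characters contribute at most $u\sum_xY_{x0}'^2$, and symmetrically for the characters $(1,\psi)$. The trivial character contributes $1\le\|Y'\|_F^2$. ∎

For a permutation matrix $Y$, the cost under uniform logging on the $\phi_{\alpha\beta}$ is thus at most $(1+o(1))p^2$.

### 3.2. Partial Rankings

A single square pattern does not fit an arbitrary ratio $m/\ell$. We instead run many small patterns in parallel.

A *block* is the group $\mathbb Z_k\times U\times U$. Its element $(g,x,y)$ stands for slot $x$ and item $y$ of *cell* $g$. A subset is a *partial matching* if, within each cell, it uses every slot and every item at most once.

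Row and column sums within a cell now depend on the target, so the pattern must measure them too. It does so by leaving a few carefully chosen slots and items unused.

**Proposition 2.** *For every sufficiently small $\kappa>0$, there are a prime $p\le\kappa^{-C}$ and a set $E\subset U$ of size $t$, with $t^5\le\kappa u$, such that the following holds. For every prime $k\ge p^{10}$ with $k\equiv1\pmod u$, the block contains a partial matching $F$ with two properties.*

1. *In every cell, the empty slots form a nonempty subset of $E$.*
2. *The translates of $F$ form a basis of the functions on the block, and the coefficients of any partial matching $Y$ satisfy*
$$
\|\mathbf v\|_2^2\le(1+4\kappa)\,\frac{|Y|}{ku}.
$$

The proof is in Appendix A.

## 4. Completing the Basis

The patterns above leave a small fraction of the coordinates uncovered. For those we can afford a less efficient design.

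Fix a slate $\mathbf a_0$. A *move* is a nonzero difference $\mathbf a-\mathbf a_0$, where the slate $\mathbf a$ differs from $\mathbf a_0$ in at most four slots. A family of moves has *load* at most $\Delta$ if every slot is changed, and every item is inserted, by at most $\Delta$ of its moves.

**Lemma 2.** *Let $\mathcal M$ be a nonempty family of moves with load at most an integer $\Delta\ge\ell$. There are $|\mathcal M|$ slates $\mathbf b$ and a positive distribution $\nu$ on them such that every combination $\sum_{\mathbf e\in\mathcal M}z_{\mathbf e}\mathbf e$ can be written as $\sum_{\mathbf b}v_{\mathbf b}(\mathbf b-\mathbf a_0)$ with*
$$
\operatorname{cost}(\mathbf v,\nu)\le100\,\Delta\|\mathbf z\|_2^2,\qquad\|\mathbf v\|_1\le2\|\mathbf z\|_1 .
$$

When $\mathbf a_0=(1,\dots,\ell)$, we write $[j\to i]$ for the matrix with $+1$ at $(j,i)$ and $-1$ at $(j,j)$, and call it an *arc*. We set $[j\to j]=0$. Then $\mathbf a=\mathbf a_0+\sum_j[j\to a_j]$.

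**Example 1 (A simple basis).** Spread a map $o:[\ell]\to\{\ell+1,\dots,m\}$ as evenly as possible. For $i\ne j$, take the move $[j\to i]$ if $i>\ell$, and the move $[j\to i]+[i\to o(i)]$ otherwise.

These $d-1$ moves have load at most $2m+\ell^2/(m-\ell)$. Every $\mathbf a-\mathbf a_0$ is a combination of at most $2\ell$ of them with coefficients $\pm1$. Mixing $\mathbf a_0$ and $\nu$ equally gives a basis policy with
$$
G\le C\ell\Big(m+\frac{\ell^2}{m-\ell}\Big),\qquad\Lambda\le8\ell+1 .
$$
In particular, $G\le Cd$ when $m\ge2\ell$.

Appendix B proves Theorem 1 by completing the constructions of Section 3 with Lemma 2. Using Example 1 for bounded $\ell$, we obtain a statement for all sizes.

**Corollary 1.** *For all $m>\ell\ge1$, we have $G^\star(\ell,m)\le(1+C\ell^{-c})\,d$. Moreover, some basis policy has both $G\le Cd$ and $\Lambda\le C\ell$.*

## 5. Lower Bounds

The excess in Corollary 1 cannot be removed, and three simpler ways of choosing a basis fail.

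**Proposition 3.**

1. *For fixed $\ell\ge2$, we have $\liminf_{m\to\infty}G^\star(\ell,m)/d\ge(1-\ell^{-2})^{-1}$.*
2. *If all logged slates differ from one fixed slate in at most $s$ slots, then $G\ge\ell^2(m-1)/s^2$.*
3. *Draw $d$ slates independently and uniformly. With probability at least $1-\delta$, every policy supported on them has $G\ge\delta d^2$.*
4. *For full rankings with $m\geq 3$ prime, every basis policy supported on the maps $x\mapsto\alpha x+\beta$ of $\mathbb F_m$ has $G\ge(m-2)(d-1)$.*

Part 1 and Corollary 1 together give
$$
\sup_{m>\ell}\frac{G^\star(\ell,m)}{d}=1+\ell^{-\Theta(1)}\qquad(\ell\to\infty).
$$

The basis of Su et al. (2020) changes at most three slots of a greedy slate. By part 2, it loses a factor of order $\ell$ in the worst case, however its probabilities are chosen. In part 4, uniform logging on *all* affine maps is exactly optimal, yet discarding $m-2$ of them loses a factor of at least $m-2$.

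## 6. Conclusion

For long rankings, the linear independence used to analyze shrinkage costs a vanishing fraction of the optimal worst-case variance. The choice of basis matters, since natural choices lose factors of order $\ell$ or $d$.

We have not optimized the constants. The threshold in Theorem 1 is large, and we make no claim of improvement for the short slates used in existing experiments. The exact exponent of the excess, and the best bases for small $\ell$, remain open.

## A. Construction of the Flat Patterns

We use two classical results.

**Fact 1** (Gauss and Jacobi sums; Ireland and Rosen, 1990, Chapter 8). Let $p$ be prime, let $\chi,\psi$ be nontrivial multiplicative characters, and let $\xi$ be a nontrivial additive character of $\mathbb F_p$. Then $|\sum_{x\neq0}\chi(x)\xi(x)|=\sqrt p$. The sum $\sum_{x\ne0,1}\chi(x)\psi(1-x)$ has modulus $\sqrt p$ if $\chi\psi\ne1$, and modulus $1$ otherwise.

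**Fact 2** (Linnik's theorem in short intervals; see Gallagher, 1970, Theorem 7, and Thorner and Zaman, 2024). There is an absolute $c>0$ such that, for all sufficiently large $X$ and all positive integers $N\le X^c$, the interval $[X-X^{1-c},X]$ contains a prime congruent to $1$ modulo $N$.

### A.1. Proof of Lemma 1

Start from the involution $x\mapsto1-x$. Independently for each of its transpositions other than $\{0,1\}$, turn both points into fixed points with probability $\tau=p^{-1/2}$. Then
$$
\mathbb E\hat f(\chi,\psi)=(1-\tau)\sum_{x\ne0,1}\chi(x)\psi(1-x)+\tau\sum_{x\ne0,1}(\chi\psi)(x).
$$
The last sum is $-1$ if $\chi\psi\ne1$, and $p-2$ otherwise. In both cases, Fact 1 gives $|\mathbb E\hat f|\ge\sqrt p-2$ for nontrivial $\chi,\psi$.

The deviation $\hat f-\mathbb E\hat f$ is a sum of independent centered terms, each bounded by $4$, with total variance at most $8\sqrt p$. By Bernstein's inequality and a union bound, some outcome has deviation at most $Cp^{1/4}\log p$ at every character. This proves the lemma for large $p$. ∎

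### A.2. Proof of Proposition 2

**One cell.** Choose primes $p_1\in[400/\kappa,800/\kappa]$ and $p_2\in[9p_1^2,18p_1^2]$. By Fact 2, there is a prime $p\equiv1\pmod{p_1p_2}$ with $\kappa^{-12}\le p\le\kappa^{-C}$.

The group $U$ contains a copy of $\mathbb Z_{p_i}$. Let $S_i$ be the set of nonzero quadratic residues in that copy. By Fact 1, every character $\chi$ of $U$ satisfies
$$
|\hat S_i(\chi)|\ge(\sqrt{p_i}-1)/2\ge\sqrt{p_i}/3 .
$$

Take $f$ from Lemma 1. Delete the entries whose item lies in $S_2$, obtaining $f^+$. Replace $S_1$ by a translate that avoids the empty slots of $f^+$, which is possible because $|S_1|(|S_2|+1)<u$. Delete from $f^+$ the entries whose slot lies in $S_1$, obtaining $f^-$.

Let $E$ be the set of empty slots of $f^-$. Its size is $t\le C\kappa^{-2}$, so $t^5\le\kappa u$ for small $\kappa$.

Write $\hat f^\pm=P\pm Q$, so that $|Q|\le|S_1|/2$. Define
$$
D(\chi,\psi)=\begin{cases}|P|-|Q|&\text{if }\psi\ne1,\\ |Q|&\text{if }\psi=1.\end{cases}
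$$
For $\psi\neq1$ we have $D\ge|\hat f^+|-|S_1|$. There are three cases.

- If $\chi,\psi\ne1$, then $D\ge\sqrt p-p^{1/3}-t$.
- If $\chi=1\ne\psi$, then $\hat f^+=-1-\hat S_2(\psi)$, so $D\ge p_1/2-1$.
- If $\psi=1$, then $D=|\hat S_1(\chi)|/2\ge\sqrt{p_1}/6$.

Consequently, for small $\kappa$,
$$
D-2\ge\sqrt{(1-\kappa)u}\ \text{ if }\chi,\psi\ne1,\qquad D-2\ge\kappa^{-1/2}\ \text{ otherwise.}\tag{2}
$$

**Many cells.** Let $\lambda:\mathbb F_k^\times\to U$ be a surjective homomorphism. Define a pattern $F_0$ as follows. Cell $0$ holds $f^+$. Cell $g\ne0$ holds $f^+$ or $f^-$ according to the Legendre symbol $(\frac gk)$, with every item multiplied by $\lambda(g)$. For a character $\xi$ of $\mathbb Z_k$,
$$
\hat F_0(\xi,\chi,\psi)=\hat f^++\sum_{g\ne0}\xi(g)\,\psi(\lambda(g))\Big(P+\big(\tfrac gk\big)Q\Big).
$$
Obtain $F$ by resetting each cell to $f^+$, independently with probability $\tau$. We will choose $\tau$ from the grid $\{3i/\sqrt k:0\le i\le u^2\}$.

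Suppose first that $\xi\ne1$. Then $\mathbb E\hat F=(1-\tau)\hat F_0$, and Fact 1 gives $|\hat F_0|\ge\sqrt kD-2u$. Since $D\le u$ and $k\ge p^{10}$, every grid value gives $|\mathbb E\hat F|\ge\sqrt k(D-1)$.

Suppose next that $\xi=1$. Then $\mathbb E\hat F=(1-\tau)\hat F_0+\tau k\hat f^+$ is affine in $\tau$. Its slope is $(k-1)Q$ if $\psi$ is trivial, $(k-1)P$ if $\psi$ is quadratic, and $(k-1)(P+Q)$ otherwise. Each slope has modulus at least $(k-1)D$. Thus, for each pair $(\chi,\psi)$, at most one grid value gives $|\mathbb E\hat F|<\sqrt kD$. There are $u^2$ pairs and $u^2+1$ grid values, so we fix a value that is good for all pairs.

The deviation $\hat F-\mathbb E\hat F$ is a sum of independent centered terms, each bounded by $2u$, with total variance at most $12u^4\sqrt k$. By Bernstein's inequality and a union bound, some outcome has deviation at most $Cu^2k^{1/4}\log k\le\sqrt k$ at every character. For that outcome,
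$$
|\hat F|\ge\sqrt k\,(D-2).\tag{3}
$$
Property 1 holds by construction.

**Coefficients.** A partial matching $Y$ has squared norm $|Y|$. Its projection on the characters with $\psi=1$ averages over the items of each cell, and so has squared norm $|Y|/u$. The same holds for $\chi=1$. By (1), (2) and (3),
$$
\|\mathbf v\|_2^2\le\frac{|Y|}{(1-\kappa)ku}+\frac{2\kappa|Y|}{ku}\le(1+4\kappa)\frac{|Y|}{ku}.\qquad∎
$$

## B. Proofs

### B.1. Proof of Lemma 2

Say that two moves conflict if they change the same slot or insert the same item. The conflict graph has maximum degree less than $8\Delta$. Adding pairwise non-conflicting moves to $\mathbf a_0$ yields a slate, because a move that inserts a displayed item also changes that item's original slot.

We partition $\mathcal M$ into at most $25\Delta$ conflict-free batches whose sizes have the form $2^b-1$. If $|\mathcal M|<8\Delta$, use singletons. Otherwise, let $s$ be the largest number of this form with $s\le|\mathcal M|/(8\Delta)$. Then $s\le\ell$, and $N=\lfloor|\mathcal M|/s\rfloor$ lies in $[8\Delta,24\Delta]$.

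Set aside fewer than $s$ moves as singletons, leaving $Ns$. The theorem of Hajnal and Szemerédi (1970) states that a graph with $Ns$ vertices and maximum degree less than $N$ splits into $N$ independent sets of size $s$. These are the remaining batches.

For a batch of size $s=2^b-1$, let $S$ be the $0/1$ matrix of inner products between the nonzero vectors of $\mathbb F_2^b$. With $J$ the all-ones matrix,
$$
S^2=\tfrac{s+1}4(I+J),\qquad S^{-1}=\tfrac2{s+1}(2S-J).
$$
Each row of $S$ selects moves to add to $\mathbf a_0$, and so defines a slate. Within the batch, $\mathbf v=S^{-1}\mathbf z$. Hence $s\|\mathbf v\|_2^2\le4\|\mathbf z\|_2^2$ and $\|\mathbf v\|_1\le2\|\mathbf z\|_1$. Let $\nu$ choose a batch uniformly and then one of its slates uniformly. Summing over batches proves the lemma. ∎

### B.2. Proof of Theorem 1

Fix a small $\delta>0$ and assume $\ell\ge\delta^{-C}$. We construct a basis policy with $G\le(1+C\sqrt\delta)\ell m$ and $\Lambda\le\delta^{-C}\ell$. Since $\ell m\le(1+1/\ell)d$, taking $\delta=c\epsilon^2$ then proves the theorem.

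Our list of slates has three parts:

- a set of *core* slates, one of which is $\mathbf a_0$;
- one further slate $\mathbf a_1$;
- the slates given by Lemma 2 for a family of moves at $\mathbf a_0$ with load at most $\Delta$.

Let $\mu_0$ be uniform on the core. We will show that the list has $d$ entries, and that every slate can be written as
$$
\mathbf a=\sum_{\mathbf b\text{ in the core}}v_{\mathbf b}\mathbf b+\theta(\mathbf a_1-\mathbf a_0)+\sum_{\mathbf e}z_{\mathbf e}\mathbf e,
$$
where
$$
\operatorname{cost}(\mathbf v,\mu_0)\le(1+C\sqrt\delta)\ell m,\qquad\|\mathbf v\|_1\le\delta^{-C}\ell,\tag{4}
$$
$$
\Delta\|\mathbf z\|_2^2\le C\delta\ell m,\qquad|\theta|+\|\mathbf z\|_1\le C\delta\ell.\tag{5}
$$

These claims suffice. The list spans and has $d$ entries, so it is a basis. Give mass $\sqrt\delta$ to each of $\nu$, $\mathbf a_0$ and $\mathbf a_1$, and the rest to $\mu_0$. By Cauchy–Schwarz,
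$$
\operatorname{cost}(\mathbf v+\mathbf v',\mu+\mu')\le\operatorname{cost}(\mathbf v,\mu)+\operatorname{cost}(\mathbf v',\mu').
$$
Lemma 2 therefore gives
$$
G\le\frac{(1+C\sqrt\delta)\ell m}{1-3\sqrt\delta}+\frac{C\delta\ell m+C\delta^2\ell^2}{\sqrt\delta}\le(1+C\sqrt\delta)\ell m,
$$
as well as the bound on $\Lambda$.

**Case 1: $m\le(1+\delta)\ell$.**

*The core.* Choose a prime $p\in[(1-\delta)\ell,\ell]$, and put $R=m-p\le2\delta\ell$. Identify the first $p$ slots and the first $p$ items with $\mathbb F_p$ in such a way that $\phi$ puts item $j$ in slot $j$. The core consists of the $\phi_{\alpha\beta}$, with item $j$ kept in slot $j$ for $j>p$. Let $\mathbf a_0=(1,\dots,\ell)$ correspond to $\phi$, and $\mathbf a_1$ to $\phi'$.

*The moves.* Put $\bar j=j$ for $j\le p$, and $\bar j=j-p$ for $p<j\le\ell$. Use three kinds of moves:

- $[j\to i]$ for $i>\ell$;
- $[j\to i]+[i\to m]$ for distinct $i,j\le\ell$ with $\bar i=\bar j$, and also for $i=1<j\le p$;
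- $[j\to i]+[i\to\bar i]+[\bar i\to\bar j]+[\bar j\to j]$ for $i,j\le\ell$ with $\max(i,j)>p$ and $\bar i\ne\bar j$.

There is one move for each arc not inside $[p]$, and $p-1$ others. Their number is $\ell(m-1)-(p-1)^2$, so the list has $d$ entries. The load is at most $Cm$.

*The expansion.* A slate $\mathbf a$ has at most $2R$ arcs not inside $[p]$. Each such arc $[j\to i]$ is a signed sum of at most five moves, possibly minus $[\bar i\to\bar j]$. Every index lies on at most two arcs of $\mathbf a$. Hence $\mathbf a-\mathbf a_0$ is a combination of $O(R)$ moves with bounded coefficients, plus a combination $Z$ of arcs inside $[p]$. The total absolute weight of $Z$ at each index is bounded.

Let $s_j$ be the outgoing minus the incoming weight of $Z$ at $j$. At most $R$ of the first $p$ slots hold an item outside $[p]$, and equally many items of $[p]$ are absent from those slots. Thus the $s_j$ are bounded, and only $O(R)$ of them are nonzero.

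Subtract $\sum_{j=2}^ps_j[j\to1]$ from $Z$. This uses the moves $[j\to1]+[1\to m]$ with coefficients $s_j$, and the move $[1\to m]$ with coefficient $-\sum_{j\ge2}s_j=s_1$. So $\mathbf z$ still has $O(R)$ nonzero entries, all bounded.

The remainder is balanced at every index. Adding $\mathbf a_0$ to it gives a matrix whose $p\times p$ corner $Y$ has row and column sums equal to one, and which agrees with $\mathbf a_0$ elsewhere. The entries of $Y$ are bounded and agree with those of $\mathbf a$ in all but $O(R)$ places.

Apply Proposition 1 with $\theta=Y_{00}=O(1)$. Since $\|Y'\|_F^2\le p+CR$, we obtain the cost bound in (4). Also $\|\mathbf v\|_1\le u\|\mathbf v\|_2\le C\ell$. The bounds (5) follow from $R\le2\delta\ell$.

**Case 2: $m>(1+\delta)\ell$.**

*Slots and items.* Apply Proposition 2 with $\kappa=\delta^3$. By Fact 2, there is a prime $k\ge p^{10}$ with $k\equiv1\pmod u$ and $(1-\kappa)\ell\le ku\le\ell$. Split $ku$ *main slots* into $k$ copies of $U$.

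Greedily color $U$ with at most $t^2$ colors so that no translate of $E$ repeats a color. Reserve one item for each color in each slot group, and one private item for each non-main slot. Every slot thus has a *reference item*, and at most $kt^2+\kappa\ell\le2\kappa\ell$ items are reserved.

Split the other items into $K$ copies of $U$, called the *main items*, with fewer than $u\le\kappa\ell$ left over. Then $(1+\delta/2)\ell\le Ku\le m$, and in particular $K\ge k$.

Call a slot–item pair *main* if its slot and item are both main. Call it *extra* if it is neither main nor the pair of a slot with its reference item.

*The core.* For each $s\in\mathbb Z_K$, form a block by pairing slot group $g\in\{0,\dots,k-1\}$ with item group $g+s \bmod K$. These blocks partition the main pairs. A core slate displays a translate of $F$ in one block, and reference items in all other slots. The coloring ensures that no item is repeated.

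There is one core slate for each of the $Kku^2$ main pairs. Let $Y$ be a partial matching of main pairs. Applying Proposition 2 in each block gives coefficients that reproduce $Y$ on the main pairs and satisfy
$$
\operatorname{cost}(\mathbf v,\mu_0)\le(1+4\kappa)\,m|Y|,\qquad\|\mathbf v\|_1\le\sqrt{2u}\,|Y|.\tag{6}
$$
For the second bound, a block containing $y$ entries of $Y$ contributes at most $\sqrt{2uy}\le\sqrt{2u}\,y$, by Cauchy–Schwarz.

Let $\mathbf a_0$ be any core slate. It uses reference items in $h=ku-|F|$ main slots, and $k\le h\le tk$. Obtain $\mathbf a_1$ by completing every cell of $\mathbf a_0$ to a permutation.

*The moves.* At least $\delta\ell/2$ main items are absent from $\mathbf a_0$. Assign one such item $o(j)$ to each slot $j$, using each item at most $\lceil2/\delta\rceil$ times.

For each extra pair $(j,i)$, define a move that puts item $i$ in slot $j$. If $i$ occupies slot $j'$ of $\mathbf a_0$, the move also puts $o(j')$ in slot $j'$. The load is at most $Cm/\delta$. The list has one entry for each main or extra pair, together with $\mathbf a_1$. This gives $\ell m-\ell+1=d$ entries.

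*The expansion.* A slate $\mathbf a$ contains at most $4\kappa\ell$ extra pairs. Subtract their moves. This can introduce an extra pair $(j',o(j'))$ with a negative sign when $j'$ is not a main slot. Cancel each such pair by adding its one-slot move. The resulting vector $\mathbf z$ has at most $8\kappa\ell$ nonzero entries, all equal to $\pm1$.

The remainder $Y$ has row sums one and no extra pairs. Its main part is the main part of $\mathbf a$, plus two sub-matchings of $\mathbf a_0$, minus some pairs $(j',o(j'))$. These corrections split into at most $C/\delta$ partial matchings, each of size at most $4\kappa\ell$.

Let $h'$ be the total weight of $Y$ on the reference pairs of main slots. The slate $\mathbf a$ contributes at most $kt^2$, and the moves contribute at most $2h$. So $0\le h'\le kt^2+2h$. Put
$$
\theta=1-h'/h,\qquad Y'=Y-\theta(\mathbf a_1-\mathbf a_0).
$$
Then $|\theta|\le2t^2$ and $\theta^2h\le4t^5k\le4\kappa\ell$. This proves (5).

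By the choice of $\theta$, the main part of $Y'$ has total $|F|$. Its coefficients $\mathbf v$ on the core therefore sum to one. The matrices $\sum v_{\mathbf b}\mathbf b$ and $Y'$ have the same main part and the same row sums. Each slot has only one reference pair, so the two matrices are equal.

Finally, the main part of $\mathbf a_1-\mathbf a_0$ is a partial matching of size $h$. By (6) and the triangle inequality,
$$
\sqrt{\operatorname{cost}(\mathbf v,\mu_0)}\le\sqrt{(1+4\kappa)m}\,\Big(\sqrt\ell+\frac C\delta\sqrt{\kappa\ell}+|\theta|\sqrt h\Big)\le(1+C\sqrt\delta)\sqrt{\ell m}.
$$
Likewise $\|\mathbf v\|_1\le C\sqrt u\,\ell\le\delta^{-C}\ell$. This proves (4). ∎

### B.3. Proof of Proposition 3

For a basis policy, the coefficient $v_{\mathbf b}(\mathbf a)$ is a linear function of the target $\mathbf a$. Averaging over a uniform target gives
$$
G(\mu)\ge\sum_{\mathbf b}\mathbb E_{\rm unif}[v_{\mathbf b}^2]/\mu(\mathbf b).\tag{7}
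$$

**Part 1.** If the vectors $g_j\in\mathbb R^m$ each sum to zero, then
$$
\mathbb E_{\rm unif}\Big[\Big(\sum_jg_j(a_j)\Big)^2\Big]=\frac1{m-1}\Big(\sum_j\|g_j\|^2-\frac1m\Big\|\sum_jg_j\Big\|^2\Big).
$$
Inverting this quadratic form gives
$$
\mathbf a^\top\Gamma_{\rm unif}^\dagger\mathbf b=1+(m-1)\Big(N-\frac\ell m+\frac{M-\ell^2/m}{m-\ell}\Big),
$$
where $N$ counts the slots on which the two slates agree and $M$ counts their common items. This equals $d$ when $\mathbf a=\mathbf b$.

Every basis slate $\mathbf b$ agrees in some slot with another basis slate $\mathbf b'$. Otherwise the nonzero linear function $\mathbf 1\{a_1=b_1\}-\mathbf 1\{a_2=b_2\}$ would vanish on the basis. Hence, uniformly as $m\to\infty$,
$$
\rho:=\mathbf b^\top\Gamma_{\rm unif}^\dagger\mathbf b'/d\ge1/\ell-o(1).
$$
Since $v_{\mathbf b}(\mathbf b-\rho\mathbf b')=1$, Cauchy–Schwarz gives $\mathbb E_{\rm unif}[v_{\mathbf b}^2]\ge1/(d(1-\rho^2))$. The claim follows from (7) and $\sum_{\mathbf b}1/\mu(\mathbf b)\ge d^2$.

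**Part 2.** Label the fixed slate $(1,\dots,\ell)$. Its $m-1$ nontrivial cyclic shifts of items partition all other slot–item pairs. So for some shift $\mathbf a^*$, the number $N(\mathbf a)$ of agreements with $\mathbf a^*$ satisfies $\mathbb E_\mu N\le s/(m-1)$. On the support of $\mu$ we also have $N\le s$. Since $N$ is linear,
$$
\ell^2=N(\mathbf a^*)^2\le G(\mu)\,\mathbb E_\mu[N^2]\le G(\mu)\,s^2/(m-1).
$$

**Part 3.** For each sampled slate $\mathbf b$, choose a linear function $g_{\mathbf b}$ that depends only on the other $d-1$ samples, vanishes on them, and has $\mathbb E_{\rm unif}[g_{\mathbf b}^2]=1$. Then $X_{\mathbf b}=g_{\mathbf b}(\mathbf b)^2$ has mean one.

If the samples do not form a basis, then $G=\infty$. If they do, then $v_{\mathbf b}=g_{\mathbf b}/g_{\mathbf b}(\mathbf b)$, and (7) with Hölder's inequality gives
$$
G(\mu)\ge\sum_{\mathbf b}\frac1{X_{\mathbf b}\,\mu(\mathbf b)}\ge\frac{d^3}{\sum_{\mathbf b}X_{\mathbf b}}.
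$$
By Markov's inequality, $\sum_{\mathbf b}X_{\mathbf b}\le d/\delta$ with probability at least $1-\delta$.

**Part 4.** The affine maps form $m-1$ classes according to slope, and each class sums to the all-ones matrix. A basis omits $m-2$ maps and cannot contain two complete classes. It therefore omits exactly one map from each of $m-2$ classes.

One of these classes has probability at most $1/(m-2)$. Its omitted map equals the sum of the complete class minus the other $m-1$ maps of its own class. By Cauchy–Schwarz, those $m-1$ coefficients alone cost at least $(m-1)^2(m-2)=(d-1)(m-2)$. ∎
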